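# Robustness Margins of Random Lexicographic Task Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexicographic bottleneck assignment is known to yield decoupled collision avoidance constraints whenever its smallest robustness margin, $\mu$, exceeds the safety distance of the agents. We ask how large $\mu$ is in a typical instance. For $n$ agents, $n$ tasks and independent weights uniform on $[0,1]$, we prove that $n^2\mu$ converges to an exponential variable with an explicit rate $\rho\approx0.2735$. To obtain this law, we determine the limiting distribution of the assigned weights. Its density is constant up to a critical value and decreases beyond it. The total assigned weight converges to $\int_0^\infty x^2/(e^x+x-1)\,dx\approx1.908$, the lexicographic counterpart of the $\zeta(2)$ limit. For uniformly random positions in a cube of dimension $d\ge2$, with distances in any norm, we prove that $\mu$ has order $n^{-1-1/d}$ up to logarithmic factors.

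## I. Introduction

The Lexicographic Bottleneck Assignment Problem (LexBAP) asks for an allocation of tasks to agents that minimises the largest assigned weight, then the second largest, and so on [2]. Wood, Khoo, Michael, Manzie and Shames [1] attach a robustness margin to each stage. When the weights are distances and every margin exceeds the safety distance, they construct local position constraints that exclude collisions. Related algorithms and sensitivity bounds appear in [3], [4]. These works evaluate robustness for a given instance. They do not say how often the condition of [1] holds, or how it scales with the number of agents.

For independent random weights, the largest assigned weight is analysed in [5], [6]. We are not aware of limit results for the later stages. Much more is known for sums. Aldous [7] proved that the minimum total weight converges to $\zeta(2)$, and sums of a fixed power $p$ of the weights are treated in [8], [9]. The LexBAP arises when $p\to\infty$ at fixed $n$, so it lies outside those results. A lexicographic objective with two levels, size and then weight, is studied in [10].

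The closest work on margins is by Friedlander [11], who obtains an exponential limit law for the stability radius of the linear sum problem with Gaussian costs. His proof translates regions of optimality, and Lemma 1 below is an identity of the same kind. The lower bound in Theorem 3 adapts the isolation argument of [12].

Our main contribution is an explicit asymptotic solution of the random LexBAP, which gives the limit law of the smallest margin. We delete edges in order of decreasing weight and follow the largest part of the graph in which the assignment is still undecided. A typical deletion triggers the leaf removal of Karp and Sipser [13], and we use the degree model and differential equation approach of [14]. Frieze [15] showed that random bipartite graphs of minimum degree two usually have perfect matchings. We need a more robust property over linearly many steps, and obtain it by perturbing a formula of Bordenave, Lelarge and Salez [16]. For geometric weights, a separate volume argument bounds the margin for every $n$.

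Section II states the problem and Section III analyses the assignment. The main theorems are proved in Section IV and evaluated numerically in Section V. Section VI concludes.

## II. Problem Formulation

Let $\mathcal G$ be the complete bipartite graph on $n\ge2$ agents and $n$ tasks. An edge $e=(i,j)$ has weight $w_e=w_{ij}$, and an *assignment* is a perfect matching. The bottleneck weight $\mathrm B(\cdot)$ of a subgraph is the minimum, over its perfect matchings, of the largest weight used.

**Definition 1 (Sequential bottleneck assignment [1]).** Suppose that the weights are distinct, and set $\mathcal G_1=\mathcal G$. Let $e_k$ be the edge of weight $\mathrm B(\mathcal G_k)$, and obtain $\mathcal G_{k+1}$ by removing its endpoints. The resulting assignment is $M^*=\{e_1,\dots,e_n\}$. Its *robustness margins* are
$$\mu_k=\mathrm B(\mathcal G_k-e_k)-w_{e_k}\quad(k<n),\qquad \mu_n=\infty,\qquad \mu=\min_k\mu_k .$$

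Note that $w_{e_1}>\dots>w_{e_n}$. The guarantee of [1, Theorem 1] applies to agents with safety distance $s$ when $s<\mu$. We consider two models, both with almost surely distinct weights.

**Assumption 1 (Independent weights).** The weights are independent, with a common density on $[0,\infty)$ that is right-continuous and equal to $1$ at zero.

**Assumption 2 (Random positions).** The initial positions $p_i$ and destinations $g_j$ are independent and uniform in $[0,1]^d$, with $d\ge2$. The weights are $w_{ij}=\|p_i-g_j\|$ for a fixed norm.

**Problem 1.** Determine, as $n\to\infty$, the safety distances $s$ for which $s<\mu$ is likely to hold.

We write $o_P(n)$ for a quantity whose ratio to $n$ tends to zero in probability.

## III. Task Assignment

### A. Margins and Alternating Cycles

For arbitrary real weights, define the *gap* of an assignment $M$ by
$$\gamma(M,w)=\min_C\Big(\max_{e\in C\setminus M}w_e-\max_{e\in C\cap M}w_e\Big),$$
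where $C$ ranges over the $M$-alternating cycles.

**Proposition 1 (Proof in Appendix I).** At most one assignment has positive gap. If the weights are distinct, then $\gamma(M^*,w)=\mu>0$, and for $k<n$,
$$w_{e_k}+\mu_k=\min_C\max_{e\in C\setminus M^*}w_e, \tag{1}$$
where $C$ ranges over the alternating cycles in $\mathcal G_k$ through $e_k$.

Write $M\prec M'$ if the heaviest edge of $M\triangle M'$ belongs to $M'$. This is the lexicographic order. By Proposition 1, $M^*$ is its least element.

### B. Sequential Edge Deletion

For the rest of Section III, the weights are independent and uniform on $[0,n]$.

Let $\Gamma(A)$ denote the neighbourhood of a set $A$ on one side of a bipartite graph. Its *surplus* is $|\Gamma(A)|-|A|$, and it is *tight* if the surplus is zero. A graph with a perfect matching is *elementary* if every nonempty proper set of agents has positive surplus.

We recall the Dulmage–Mendelsohn decomposition [17, Chapter 4]. Direct all edges from agents to tasks and contract a perfect matching. Tight sets of agents correspond to sets with no outgoing arc. The strong components induce elementary subgraphs, called *blocks*, which do not depend on the matching. Given any partition into elementary induced subgraphs, contract the parts. The partition is the block partition exactly when this quotient is acyclic, and the whole graph is elementary exactly when the quotient is strongly connected.

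By Hall's theorem, an elementary graph with at least two agents retains a perfect matching after any one edge is deleted.

**Definition 2 (Core).** Initially the core is $\mathcal G$. Repeatedly delete its heaviest edge and keep a largest remaining block as the new core, breaking ties by vertex labels. All other remaining vertices and edges are *set aside*. If the largest block is a single edge, it is also set aside and the process ends.

The core at *level* $t$ is the core after all deletions of weight at least $t$. It has $N(t)$ agents and $m(t)$ edges. The *history* records the deleted weights, the vertex sets and edge counts of the cores, and the unweighted graphs set aside. Let $D_t$ be the digraph on the pairs of $M^*$ whose arcs are the unassigned edges of weight less than $t$.

**Proposition 2 (Proof in Appendix II).**

1. No edge of $M^*$ is deleted. The blocks created by a deletion of weight $t$ correspond to strong components of $D_t$. In particular, single-edge blocks belong to $M^*$, and at most $n-N(t)$ assigned edges have weight at least $t$.
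2. Given the history down to level $t\le n$, a nonempty core is uniform among elementary graphs with its vertex set and edge count. Given also this graph, the weights of all undeleted edges are independent. They are uniform on $(0,t)$ in the core, and uniform on $(0,t')$ for edges set aside by a deletion of weight $t'$.
3. For every $t>0$,
$$\mathbb E[n-N(t)]\le60\,n\,e^{-t/4}. \tag{2}$$

For $\lambda>0$, put
$$q=\frac{\lambda}{e^\lambda-1},\qquad b=q+\lambda,\qquad\text{so that}\quad qb=\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2<1 .$$
A Poisson$(\lambda)$ variable conditioned to be at least two has mean $\lambda/(1-q)$. This mean increases from $2$ to $\infty$ with positive derivative.

**Proposition 3 (Proof in Appendix III).** Delete a uniform edge from a uniform elementary graph with $N$ agents and $m$ edges, and define $\lambda$ by $m/N=\lambda/(1-q)$. Let $X$ and $Y$ count the agents and edges outside the largest remaining block, including the deleted edge. Let $X^\circ$ count those of these agents whose block is not a single edge. As $N\to\infty$, uniformly for $m/N$ in compact subsets of $(2,\infty)$,
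$$\mathbb EX=\frac{2q}{1-qb}+o(1),\qquad \mathbb EY=1+\frac{2q(1+b)}{1-qb}+o(1),$$
$$\mathbb EX^\circ=o(1),\qquad \mathbb E[X^2+Y^2]=o(N).$$

### C. Evolution of the Core

Define
$$T(\lambda)=\frac{\lambda}{1-e^{-\lambda}}\exp\int_\lambda^\infty\frac{x\,dx}{e^x+x-1},\qquad t_c=T(0+)\approx3.033 .$$
The identities $\lambda q'=q(1-b)$ and $\lambda b'=b(1-q)$ give
$$\frac{T'}{T}=\frac{1-q}{\lambda}-\frac q{1+q}=\frac{1-qb}{\lambda(1+q)}>0. \tag{3}$$
Also $T(\lambda)/\lambda\to1$ as $\lambda\to\infty$. For $t>t_c$, let $\lambda(t)=T^{-1}(t)$ and
$$\kappa(t)=\frac{\lambda(t)\,\big(1-q(\lambda(t))\big)}{t}.$$
For $t\le t_c$, set $\lambda(t)=\kappa(t)=0$.

**Proposition 4 (Proof in Appendix IV).** For every $t>0$, $N(t)/n\to\kappa(t)$ in probability. All but $o_P(n)$ agents are set aside in single-edge blocks. The function $\kappa$ is a continuous distribution function, and along $t=T(\lambda)$,
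$$d\kappa=\frac{2\lambda^2}{(e^\lambda+\lambda-1)\,T(\lambda)}\,d\lambda . \tag{4}$$

Thus the core ceases to contain a positive fraction of the agents at level $t_c$.

## IV. Size of the Robustness Margin

### A. Independent Weights

For $x\ge0$, define
$$h(x)=\int_x^\infty\frac{d\kappa(t)}{t}=\int_{\lambda(x)}^\infty\frac{2u^2\,du}{(e^u+u-1)\,T(u)^2},\qquad \rho=h(0)\approx0.2735 .$$
This probability density equals $\rho$ on $[0,t_c]$ and is strictly decreasing beyond $t_c$.

**Theorem 1.** Under Assumption 1, as $n\to\infty$:

1. The empirical distribution of $nw_{e_1},\dots,nw_{e_n}$ converges weakly, in probability, to the distribution with density $h$.
2. In probability,
$$\sum_{k=1}^nw_{e_k}\to\int_0^\infty\frac{x^2\,dx}{e^x+x-1}.$$
3. For every $x\ge0$, $\mathbb P(n^2w_{e_n}>x)\to e^{-\rho x}$.

*Proof.* The assignment depends only on the order of the weights. For weights uniform on $[0,1]$, Proposition 2 gives $w_{e_1}\le5\log n/n$ with probability tending to one. Passing to another distribution by its quantile function therefore multiplies all assigned weights by $1+o_P(1)$, uniformly. We may thus work with weights uniform on $[0,n]$ and rescale at the end.

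Let $\Theta_i$ be the weight whose deletion sets agent $i$ aside. The number of agents with $\Theta_i<t$ is $N(t)$, so the empirical distribution of the $\Theta_i$ converges to $d\kappa$. Call an agent *ordinary* if $\Theta_i\ge1$ and it is set aside in a single-edge block. Since $1<t_c$, all but $o_P(n)$ agents are ordinary.

Given the history down to level $1$, the assigned weights of ordinary agents are independent and uniform on $(0,\Theta_i)$. The conditional law of large numbers proves the first claim.

Next, (2) gives
$$\mathbb E\,\frac1n\sum_k(w_{e_k}-t)^+\le\int_t^\infty60e^{-u/4}\,du .$$
The mean assigned weight therefore converges to $\int xh(x)\,dx=\frac12\int t\,d\kappa(t)$. Equation (4) proves the second claim.

For the third, the conditional probability that every ordinary agent has assigned weight above $x/n$ is
$$\prod_{i\text{ ordinary}}\Big(1-\frac{x}{n\Theta_i}\Big),$$
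which converges in probability to $\exp(-x\int d\kappa(t)/t)=e^{-\rho x}$.

The set of other agents is determined by the truncated weights $\max(w_e,1)$. Given these, the weights below $1$ are independent and uniform on $(0,1)$. The graph of such edges has expected sum of squared degrees $O(n)$. By Cauchy–Schwarz, only $o_P(n)$ of its edges meet the other agents. The probability that one of those edges has weight at most $x/n$ tends to zero. ∎

The smallest margin is linked to the smallest assigned weight by an exact identity.

**Lemma 1.** For independent exponential weights of mean one, and every $s\ge0$,
$$\mathbb P(\mu>s)=e^{ns}\,\mathbb P(w_{e_n}>s).$$

*Proof.* Adding $s$ to every edge of an assignment $M$ reduces its gap by exactly $s$. This translation maps $\{w>0:\gamma(M,w)>s\}$ bijectively onto
$$\{w>0:\gamma(M,w)>0,\ \min_{e\in M}w_e>s\},$$
and multiplies the joint density by $e^{-ns}$. Sum over $M$ and apply Proposition 1. ∎

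**Theorem 2.** Under Assumption 1, for every $x\ge0$,
$$\lim_{n\to\infty}\mathbb P(n^2\mu>x)=e^{-\rho x}.$$
Moreover, at most $\rho xn+o_P(n)$ of the margins $\mu_k$ are smaller than $x/n$.

*Proof.* For exponential weights, the limit follows from Lemma 1 with $s=x/n^2$ and Theorem 1.

For the second assertion, use weights uniform on $[0,n]$. If $e_k$ is assigned to an ordinary agent $i$, it is by itself a strong component of $D_{\Theta_i}$. Hence (1) gives $\mu_k\ge\Theta_i-w_{e_k}$. These differences are again conditionally independent and uniform on $(0,\Theta_i)$. Their limiting density is therefore $h$, which is at most $\rho$.

Finally, each finite $\mu_k$ is the difference of two edge weights. The two edges are determined by the order of the weights, and the lighter has weight at most $w_{e_1}$. On a sufficiently short interval at zero, the increasing map between any two distributions in Assumption 1 changes differences by factors arbitrarily close to one. Since $w_{e_1}\to0$ in probability under that assumption, both assertions transfer. ∎

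Most stages thus have margins of order at least $1/n$, while the smallest margin has order $1/n^2$.

### B. Random Positions

Let $\mathbb B$ be the unit ball of the norm and $V$ its volume. Choose $a$ with $\mathbb B\subseteq[-a,a]^d$.

**Theorem 3.** Under Assumption 2, for all $n\ge2$ and $s>0$,
$$\mathbb P(\mu>s)\le\exp\Big(-dns\Big[\tfrac12(Vn/e)^{1/d}-a\Big]\Big). \tag{5}$$
Conversely, $\mu\ge n^{-1-1/d}(\log n)^{-3}$ with probability tending to one.

*Proof.* Condition on the destinations, and let $P$ be the conditional probability that $\mu>s$. We may assume $P>0$. Let $E_M\subseteq[0,1]^{dn}$ be the set of initial configurations for which $M$ has gap greater than $s$. These sets are disjoint, and relabelling the agents shows that each has volume $P/n!$.

Moving every agent by at most $s/2$ changes each gap by at most $s$. By Proposition 1, the $n!$ sets $E_M+(s/2)\mathbb B^n$ are therefore still disjoint. They lie in a cube of side $1+as$. The Brunn–Minkowski inequality in dimension $dn$ yields
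$$(P/n!)^{1/(dn)}+\tfrac s2V^{1/d}\le(1+as)\,(n!)^{-1/(dn)}.$$
Using $n!\ge(n/e)^n$ and $1+z\le e^z$ gives (5).

For the converse, we show that for $0<s\le r$,
$$\mathbb P(\mu\le s,\ w_{e_1}\le r)\le Cn^3r^{2d-1}s, \tag{6}$$
where $C$ depends only on $d$ and the norm. Let $M_{ij}$ be the lexicographically least assignment after removing agent $i$ and task $j$. For $j\ne j'$, let $\theta_{ijj'}$ be the largest weight in $M_{ij}\triangle M_{ij'}$. It does not depend on $p_i$.

Suppose that $\mu_k\le s$, with $e_k=(i,j)$. Switch $M^*$ along a minimising cycle in (1) to obtain $M'$, and let $j'$ be the new task of $i$. Then
$$M^*=M_{ij}\cup\{(i,j)\}\ \prec\ M'':=M_{ij'}\cup\{(i,j')\}\ \preceq\ M'.$$
Since $M^*$ and $M'$ agree on all edges heavier than $w_{ij}+s$, so does $M''$. The heaviest edge of $M^*\triangle M''$ consequently has weight in $(w_{ij},w_{ij}+s]$. That weight is either $w_{ij'}$ or $\theta_{ijj'}$. In both cases, $w_{ij}\le r$ and $w_{ij'}\le2r$.

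In the first case, $g_j$ lies within distance $r$ of $p_i$. Given these two points, $g_{j'}$ must lie in a shell of volume $O(r^{d-1}s)$. In the second case, $\|g_j-g_{j'}\|\le3r$. Given all points except $p_i$, that point must lie in a shell of volume $O(r^{d-1}s)$. Each case has probability $O(r^{2d-1}s)$. Summing over $i,j,j'$ proves (6).

By the minimax matching theorems [18], [19], with probability tending to one,
$$w_{e_1}\le C'n^{-1/2}(\log n)^{3/4}\quad(d=2),\qquad w_{e_1}\le C'(\log n/n)^{1/d}\quad(d\ge3).$$
Take these bounds as $r$, with $s=n^{-1-1/d}(\log n)^{-3}$. The right side of (6) then tends to zero. ∎

## V. Case Study

Consider 1000 robots and 1000 destinations placed uniformly in a square of side 1 km, with Euclidean safety distance 0.2 m. By a union bound, the probability that two initial positions or two destinations are within the safety distance is below $0.13$. Yet (5) shows that the condition $s<\mu$ holds with probability below $0.002$. The condition is only sufficient, so its failure does not imply a collision.

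For independent weights, Table I gives values of the limiting formulas obtained by numerical quadrature.

**Table I.** Limits at weight $x/n$.

| $x$ | Core fraction $\kappa(x)$ | Density $h(x)$ | Fraction of assigned weights above $x/n$ |
|---|---|---|---|
| $t_c\approx3.03$ | 0 | 0.27 | 0.17 |
| 3.36 | 0.41 | 0.14 | 0.11 |
| 3.81 | 0.66 | 0.073 | 0.059 |
| 4.45 | 0.83 | 0.032 | 0.028 |
| 6.12 | 0.97 | 0.005 | 0.005 |

About 83% of the assigned weights lie on the constant part of the density. The total weight exceeds the minimum possible total, $\zeta(2)$, by about 16%. The smallest margin has median approximately $2.5/n^2$.

## VI. Conclusions

For independent weights, we determined the limiting weight distribution, total weight and smallest robustness margin of the lexicographic bottleneck assignment. For random positions, the condition of [1] typically holds for safety distances up to order $n^{-1-1/d}$, apart from logarithmic factors, and fails for larger ones. This scale is polynomially smaller than the minimum initial separation, which has order $n^{-2/d}$. We have not removed the logarithmic gap in the geometric model or treated instances with more agents than tasks.

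## Appendix I: Proof of Proposition 1

Two different assignments share an alternating cycle in their symmetric difference. It contributes opposite values to their gaps, so both gaps cannot be positive.

Suppose that the weights are distinct. Every perfect matching of $\mathcal G_k-e_k$ contains the unassigned edges of an alternating cycle through $e_k$. This proves "$\ge$" in (1).

Conversely, switching $\{e_k,\dots,e_n\}$ along such a cycle gives a perfect matching of $\mathcal G_k-e_k$. Its largest weight exceeds $w_{e_k}=\mathrm B(\mathcal G_k)$, and is therefore attained on an unassigned edge of the cycle. This proves (1) and $\mu_k>0$.

Grouping all alternating cycles by their heaviest assigned edge now gives $\gamma(M^*,w)=\mu$. ∎

## Appendix II: Proof of Proposition 2

*Part 1.* Suppose inductively that the core $H$ contains a perfect matching from $M^*$. Since $H$ is elementary, each of these edges lies on an alternating cycle in $H$. The gap is positive, so none is the heaviest edge $e$ of $H$. Thus $M^*$ also perfectly matches every block of $H-e$.

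The core at level $t$ contains all edges lighter than $t$ on its vertex set, and the strong components of $D_t$ can only split as $t$ decreases. The description of the blocks follows by induction.

*Part 2.* Suppose that the assertion holds before a deletion. Then $e$ is uniform in $H$, and its weight $t'$ is independent of $(H,e)$. The other weights in $H$ are independent and uniform on $(0,t')$. Weights set aside are never inspected again. It remains to check that the new core is uniform.

If $H-e$ is elementary, this holds because every elementary graph with $m-1$ edges arises from exactly $N^2-m+1$ pairs $(H,e)$.

Otherwise, $e$ joins different blocks of $H-e$. Replace the largest block by any elementary graph with the same vertices and edge count. The quotients of $H$ and $H-e$ are unchanged. Hence $H$ remains elementary and the block partition of $H-e$ is preserved. All replacements are equally likely.

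Conditioning on the absence of a further deletion above level $t$ only restricts the core weights to $(0,t)$.

*Part 3.* Call a set of agents and a set of tasks an *empty rectangle* if no edge lighter than $t$ joins them. Let $Z$ be the largest integer $0\le z\le n/2$ for which there is an empty rectangle with sides $z$ and $n-z$, in either order. With $\delta=e^{2-t/4}$, for $z\ge1$,
$$\mathbb P(Z=z)\le2\binom nz^2e^{-tz/2}\le2\Big(\frac{\delta n}{ez}\Big)^{2z}.$$
Consequently, $\mathbb EZ\le\delta n+2\delta n\sum_{z\ge1}e^{-2z}\le2\delta n$.

A set with no outgoing arc in $D_t$ has size at most $Z$ or at least $n-Z$. Adding strong components in reverse topological order shows that one has size at least $n-2Z$. If $Z<n/4$, this component contains a majority of the agents, so it is retained at every step and is the core. In all cases $n-N(t)\le4Z$, which proves (2). ∎

## Appendix III: Proof of Proposition 3

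By passing to subsequences, we may assume that $\lambda$ converges in $(0,\infty)$.

Let $H$ be the multigraph given by a uniform sequence of $m$ agent–task pairs in which every vertex occurs at least twice. Conditioned on being simple and elementary, $H$ has the required distribution. On each side, the degrees $d_v$ are independent Poisson$(\lambda)$ variables conditioned to be at least two, and then conditioned to sum to $m$. Given the degrees, the half-edges are paired by a uniform bijection.

Say that an event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. The conditioning on each sum has probability of order $N^{-1/2}$, by the local limit theorem. Thus, w.o.p., the maximum degree is at most $\log N$ and every degree count is within $N^{2/3}$ of its truncated Poisson mean.

Fix any degree sequences with these properties. This suffices, because Step 4 bounds the probability of being simple and elementary away from zero.

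We use the following standard consequence of Azuma's inequality; see [20]. If a function of the pairing changes by at most $L$ under a transposition, it deviates from its mean by $x$ with probability at most
$$2\exp\big(-x^2/(2mL^2)\big). \tag{7}$$
Every statement below also holds with agents and tasks exchanged.

### Step 1. Clusters are small

A *cluster* is a component of the subgraph induced by all tasks and the agents of degree two. Let $W_C$ be the sum of the degrees in $H$ of the tasks in cluster $C$.

Explore a cluster from a set of active task half-edges. In one step, pair an active half-edge. If it reaches an agent of degree two, pair that agent's other half-edge. If this reaches a new task, activate that task's remaining half-edges.

Let $\xi$ count the newly active half-edges. During the first $\log^2N$ steps, its conditional law is within total variation distance $N^{-1/3+o(1)}$ of the following law. With probability $1-q$ it is zero, and with probability $q$ it is Poisson$(\lambda)$ conditioned to be positive. This law has mean $qb<1$.

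Since $\xi\le\log N$, there are constants $0<\theta\le1/10$ and $\chi<1$ such that $\mathbb E e^{\theta(\xi-1)}\le\chi$, conditionally at each step. Starting from all half-edges of a task $v$, the number $S$ of steps therefore satisfies
$$\mathbb P(S>x)\le e^{\theta d_v}\chi^x\qquad\text{for integers }x\le\log^2N .$$
Moreover, $W_C\le2S$ and $\sum_ve^{\theta d_v}=O(N)$.

Put $\ell=2\log^2N$. The sum $\sum_C\min(W_C,\ell)^6$ has mean $O(N)$ and changes by $O(\ell^6)$ under a transposition. By the tail bound and (7), for a constant $K$, w.o.p.
$$\max_CW_C\le\ell,\qquad\sum_CW_C^6\le KN. \tag{8}$$

### Step 2. Sets of intermediate size have surplus at least two

Fix $0<\varepsilon<1/4$. We prove that w.o.p.
$$|\Gamma(A)|\ge|A|+2\quad\text{whenever}\quad\varepsilon N\le|A|\le(1-\varepsilon)N. \tag{9}$$
Write $d(A)$ for the total degree of $A$, and let $\partial A=d(\Gamma(A))-d(A)$.

*First, for some $\delta>0$, w.o.p. every set in this range has $\partial A\ge\delta m$.* Let $\psi(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$. The number of sets on one side with total degree $\beta m$ is at most
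$$e^{m\psi(\beta)/2}\prod_v\big(\beta^{d_v/2}+(1-\beta)^{d_v/2}\big),$$
as one sees by expanding the product. Each factor is at most one. For the sets $A$ under consideration, $\beta$ is bounded away from $0$ and $1$. A positive fraction of degrees exceed two, so the product is then at most $e^{-c_0N}$ for some $c_0>0$.

Let $B$ be a set of tasks with total degree $\beta'm$, where $0\le\beta'-\beta\le\delta\le1/2$. Then
$$\mathbb P(\Gamma(A)\subseteq B)=\binom{\beta'm}{\beta m}\Big/\binom m{\beta m}\le(m+1)e^{m(\psi(\delta)-\psi(\beta))}.$$
Since $\psi(\beta')\le\psi(\beta)+\psi(\delta)$, the expected number of such pairs with $\Gamma(A)\subseteq B$ is at most $(m+1)^3e^{-c_0N+3m\psi(\delta)/2}$. This is exponentially small for small $\delta$.

*Second, we perturb the graph.* Independently with probability $\eta/(1+\eta)$, cut each edge into two pendant edges, each ending at a new leaf. Let $f(H)$ be the conditional expected number of vertices missed by a maximum matching of the resulting graph.

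Suppose that $A$ has surplus at most one. Take $A$ together with the new leaves attached to $\Gamma(A)$. All neighbours of this set lie in $\Gamma(A)$ or among the new leaves attached to $A$. Comparing sizes gives
$$f(H)\ge\frac{\eta}{1+\eta}\,\partial A-1. \tag{10}$$

To bound $f$ from above, we use [16, Theorem 2]. Suppose that finite graphs converge locally to a unimodular Galton–Watson tree whose degree distribution has finite mean and generating function $\phi$. Then the fraction of vertices missed by a maximum matching converges to $\max_{[0,1]}F_\phi$, where
$$F_\phi(z)=z\phi'(1-z)+\phi(1-z)+\phi\Big(1-\frac{\phi'(1-z)}{\phi'(1)}\Big)-1 .$$

Let $\phi$ describe the limiting truncated Poisson law. In this step, use the limiting value of $\lambda$, and put
$$c=\phi'(1),\qquad g(z)=\frac{\phi'(1-z)}c=\frac{e^{\lambda(1-z)}-1}{e^\lambda-1}.$$
Then $F_\phi(0)=F_\phi(1)=0$ and $F_\phi'(z)=cg'(z)\big(z-g(g(z))\big)$. Since $(g\circ g)'(0)=qb<1$, the function $F_\phi$ initially decreases.

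Also, $\log(g\circ g)'(z)=\text{const}-\lambda z-\lambda g(z)$ is strictly concave. By Rolle's theorem, $g\circ g$ has at most three fixed points in $[0,1]$, two of which are the endpoints. Thus $F_\phi'$ has at most one interior zero, and
$$F_\phi<0\quad\text{on }(0,1). \tag{11}$$

Add $\lfloor\eta^2m/(1+\eta)\rfloor$ isolated edges to the cut graph. This does not change the number of missed vertices. There are now asymptotically $\eta m$ leaves on each side. A half-edge leads to a leaf with limiting probability $\eta/(1+\eta)$, whether it starts at an old vertex or at a leaf. By the usual local exploration of the pairing, the graph converges locally, in probability, to the unimodular tree with generating function
$$\phi_\eta(z)=\frac{\phi(z)+\eta cz}{1+\eta c}.$$

With $y=1-g(z)$, substitution gives, uniformly in $z$,
$$
\begin{aligned}
(1+\eta c)F_{\phi_\eta}(z)&=F_\phi(z)+\int_{y/(1+\eta)}^y\big(c-\phi'(u)\big)\,du\\
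&\le F_\phi(z)+\eta y\big(c-\phi'(y)\big)+O(\eta^2).
\end{aligned}
$$
The coefficient of $\eta$ vanishes at $z=0$ and $z=1$. Together with (11), this implies $\max F_{\phi_\eta}=o(\eta)$ as $\eta\to0$.

We can therefore fix $\eta$ so small that $\mathbb Ef\le\delta m\eta/(4(1+\eta))$ for large $N$. A transposition changes $f$ by $O(1)$. By (7), w.o.p. $f\le\delta m\eta/(2(1+\eta))$. In view of (10) and $\partial A\ge\delta m$, this proves (9).

### Step 3. Small sets of low surplus

For $j\ge1$, a *$(j,r)$-configuration* consists of $j$ agents of degree at least three and $r$ clusters that receive all their edges.

Reveal the pairings of the agents of degree two, and suppose that (8) holds. There remain $m'\ge c_1N$ half-edges on each side, paired uniformly, where $c_1>0$. By Hölder's inequality, the total task degree of any $r$ clusters is at most
$$W(r)=\min\{r\ell,\ r^{5/6}(KN)^{1/6}\}.$$
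The expected number of configurations is at most $\binom Nj\binom Nr(W(r)/m')^{3j}$. For $r\le j+1$, this is bounded by
$$N^{r-2j}(\log N)^{10j}\quad(j\le\log N),\qquad N(K'j/N)^{j/2}\quad(j\le N/4),$$
with a constant $K'$. Fix $\varepsilon<1/4$ such that $K'\varepsilon\le e^{-12}$. Summing these bounds gives:

- **(a)** With probability $1-N^{-2+o(1)}$ or more, no configuration has $3\le j\le\varepsilon N$ and $r\le j+1$.
- **(b)** With probability $1-o(1)$, no configuration has $r\le j\le\varepsilon N$.
- **(c)** The expected number of configurations with $j\le2$ and $r\le j+1$ is at most $N^{o(1)}$.

Call a set *small* if it has fewer than $\varepsilon N$ elements. Given a nonempty small set of agents with surplus at most one, repeatedly add an agent of degree two adjacent to its neighbourhood. The surplus never increases, so (9) keeps the set small.

The resulting *closure* consists of all agents in some $r\ge1$ clusters, together with $j\ge0$ agents of higher degree whose edges all enter these clusters. If the clusters are trees, its surplus is $r-j$.

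### Step 4. The conditioning has probability bounded below

Call a cycle *bad* if it is a double edge, or if all its agents or all its tasks have degree two. The expected number of double edges is $b^2/2+o(1)$.

Let $N_2$ be the number of agents of degree two. For $2\le j\le\ell$, the expected number of cycles of length $2j$ using only such agents is at most
$$\frac{(2N_2)^j\big(\sum_{v\text{ task}}d_v(d_v-1)\big)^j}{2j\,m(m-1)\cdots(m-2j+1)}=\frac{(qb+o(1))^j}{2j}. \tag{12}$$

For fixed $J$, the number of bad cycles of length at most $2J$ is asymptotically Poisson, by factorial moments. Indeed, the contribution of vertex-disjoint tuples factorises asymptotically. Every other tuple spans more edges than vertices, and these tuples contribute at most $N^{-1+o(1)}$.

The mean is at most $b^2/2-\log(1-qb)+o(1)$, independently of $J$. By (8) and (12), the probability of a longer bad cycle becomes arbitrarily small for large $J$. Hence there is no bad cycle with probability at least $e^{-b^2/2}(1-qb)-o(1)$.

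In that event, $H$ is simple and its clusters are trees. Suppose also that (9) and (b) hold on both sides. Taking closures excludes nonempty small sets of nonpositive surplus. Now suppose that a proper set $A$ with $|A|>(1-\varepsilon)N$ has nonpositive surplus. Any $N-|A|$ tasks outside $\Gamma(A)$ form a small set of nonpositive surplus, which is impossible. Therefore $H$ is elementary.

### Step 5. The effect of a deletion

Condition on $H$ being simple and elementary. By Step 4, all previous failure probabilities and nonnegative expectations increase by at most a constant factor. Thus (8), (9) and (a) hold on both sides, except with probability at most $N^{-2+o(1)}$. Assume that they hold. Every cluster is then a tree, since the agents of a cycle in it would form a tight proper set.

Delete $e=(u,v)$, where $u$ is the agent. Every tight set of $H-e$ has surplus at most one in $H$. By (9), it is small or has more than $(1-\varepsilon)N$ elements. Ordering the blocks topologically shows that one has more than $(1-2\varepsilon)N$ agents.

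The agents whose pairs cannot reach this block form the largest small tight set $A_0$ of $H-e$. Define the largest small tight set of tasks, $B_0$, symmetrically. The vertices outside the largest block are exactly $A_0$, $B_0$ and their neighbours in $H-e$.

If $A_0$ is nonempty, it has surplus one in $H$, contains $u$, and is joined to $v$ only by $e$. Its closure has $r\le j+1$, so (a) gives $j\le2$ and $|A_0|\le3\ell$. The same holds for $B_0$. In particular, $X,Y\le\log^4N$ for large $N$.

By (c), the probability that $v$ belongs to a cluster of a configuration with $j\le2$ and $r\le j+1$ is at most $N^{-1+o(1)}$. Outside this event, the closure has $j=0$ and $r=1$. Then $A_0$ and its neighbours in $H$ span a forest with $2|A_0|$ edges and $2|A_0|+1$ vertices. This is a tree with leaf $v$.

Conversely, if $u$ has degree two, the agents on its side of $e$ in its cluster form a small tight set of $H-e$. Thus, outside the exceptional event, $A_0$ is exactly the set of agents of degree two found by the exploration of Step 1, started along $e$ towards $u$. This includes the case $A_0=\emptyset$. Likewise, $B_0$ is found by exploring towards $v$.

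Let $R,R'$ count the tasks found in the first exploration and the agents found in the second. Let $Q,Q'$ be their respective total degrees. If no vertex is encountered twice, the vertices set aside induce a forest, and
$$X=R+R',\qquad Y=1+Q+Q',\qquad X^\circ=0. \tag{13}$$

In the approximating branching process, an exploration takes $1/(1-qb)$ steps on average. Each step finds a task with probability $q$, and that task has mean degree $1+b$. Hence, in that process,
$$\mathbb ER=\frac q{1-qb},\qquad\mathbb EQ=\frac{q(1+b)}{1-qb}. \tag{14}$$

It remains to justify using these means after conditioning. Define $\tilde X(e),\tilde Y(e)$ by the right sides of (13) if both explorations finish within $\log^2N$ steps without repetition, and set them to zero otherwise. These variables are at most $\log^4N$.

In the unconditioned pairing, the explorations from two independent uniform edges can be coupled to four independent branching processes, with failure probability at most $N^{-1/3+o(1)}$. The averages of $\tilde X$ and $\tilde Y$ over all edges therefore have the means prescribed by (14), up to $o(1)$, and variances $o(1)$. Conditioning on an event of probability bounded below preserves these limits.

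After conditioning, $(X,Y,X^\circ)=(\tilde X,\tilde Y,0)$ except with probability at most $N^{-1/3+o(1)}$. Moreover, $X$ and $Y$ are always $O(N)$, and exceed $\log^4N$ with probability at most $N^{-2+o(1)}$. All four assertions follow. ∎

## Appendix IV: Proof of Proposition 4

By Proposition 2, in the time variable $-\log t$, the pair $(N,m)$ is a Markov chain with jump rate $m$. By Proposition 3, the limiting drift equations for $(x,y)=(N,m)/n$ are
$$t\frac{dx}{dt}=y\,\frac{2q}{1-qb},\qquad t\frac{dy}{dt}=y\Big(1+\frac{2q(1+b)}{1-qb}\Big),\qquad\frac yx=\frac\lambda{1-q}. \tag{15}$$

Consider a solution on $[t_1,t_0]$ that stays in $\{y>2x>0\}$. Stop the chain when it leaves a small compact neighbourhood of this solution. Until then, the drift error is $o(1)$ uniformly and the limiting drift is Lipschitz. The martingale part of $(N,m)/n$ has second moment $O(n)\,o(n)/n^2=o(1)$. By Doob's and Gronwall's inequalities, the chain follows the solution with the same initial state, uniformly in probability. This holds uniformly over compact families of such solutions.

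We next solve (15). Put $\nu(t)=\lambda(t)^2/t$. By (3), $t\lambda'(t)=\lambda(1+q)/(1-qb)$, and hence
$$\frac{t\nu'}{\nu}=\frac{2(1+q)}{1-qb}-1=1+\frac{2q(1+b)}{1-qb},$$
$$t^2\kappa'=(1-2q+qb)\frac{\lambda(1+q)}{1-qb}-\lambda(1-q)=\frac{2q\lambda^2}{1-qb}.$$
Thus $(\kappa,\nu)$ solves (15), and (4) follows. Also $\kappa(t_c+)=0$ and $\kappa(\infty)=1$.

The system is invariant under scaling $t$ and under scaling $(x,y)$. Every state with $y>2x>0$ at level $t_0$ therefore lies on a solution
$$\alpha\,\big(\kappa(t/\beta),\nu(t/\beta)\big),\qquad t>\beta t_c,$$
where $\lambda_0$ is determined by $y/x$, $\beta=t_0/T(\lambda_0)$ and $\alpha=x/\kappa(T(\lambda_0))$.

To identify the constants, take $t_0$ large. There are $(1+o_P(1))nt_0$ edges lighter than $t_0$. Those outside the core meet one of the $2(n-N(t_0))$ vertices set aside. By (2) and Cauchy–Schwarz, their expected number is $O(nt_0e^{-t_0/8})$.

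Consequently, as $n\to\infty$ and then $t_0\to\infty$, both $N(t_0)/n$ and $m(t_0)/(nt_0)$ tend to one in probability. Since $T(\lambda)/\lambda\to1$, so do $\alpha$ and $\beta$. This proves $N(t)/n\to\kappa(t)$ for $t>t_c$. Monotonicity extends the limit to $t\le t_c$.

Finally, between fixed levels $t_c<t_1<t_0$, the stopped chain makes $O(n)$ steps, each with $\mathbb EX^\circ=o(1)$. Only $o_P(n)$ agents are therefore set aside in larger blocks during this interval. The number set aside outside it is $n-N(t_0)+N(t_1)$. Letting $t_0\to\infty$ and $t_1\downarrow t_c$ completes the proof. ∎
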